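# Minimax estimation of backward stochastic processes from partially observed terminal histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a prevalent cohort, a subject who dies soon after recruitment reveals only the last part of a process such as end-of-life medical cost. The estimator of Chan and Wang (2010) removes these subjects by artificial truncation. This paper determines, up to constants, how much accuracy can be recovered. We consider nondecreasing processes with finite mean, independent truncation and censoring, and continuous failure times restricted to a bounded interval on which the usual at-risk probability stays away from zero. One equation gives the minimax absolute error, for each design and sample size, over all processes whose terminal increments are dominated by those of a given process. An estimator without tuning parameters attains this error. The lower bound holds even when the design and survival distribution are known and censored histories are used. A necessary and sufficient condition for root-$n$ estimation follows. In a standard prevalent cohort without incident cases, the artificially truncated estimator is not root-$n$ consistent, whereas the new estimator obeys a functional central limit theorem.

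## 1. Introduction

Medical costs and hospitalizations often rise sharply near death. Chan and Wang (2010) proposed to study such behavior by counting time backward from the failure event, and estimated the mean backward process over a window of length $\tau_0$ from left truncated and right censored data. Their estimator builds on Huang and Louis (1998) and Gross and Lai (1996). Regression models followed in Chan and Wang (2017).

The estimator treats the whole terminal history as a mark attached to a death. Since nothing is recorded before recruitment, each prevalent subject's entry is postponed by $\tau_0$ so that all marks are complete. This discards the partial histories of early deaths, and the histories of censored subjects are not used either. We ask how much any method could gain from all of these records.

The gain can be a change in the rate of convergence. We give each increment of the process its own risk set, and bound the error of the resulting estimator by an explicit quantity $\varepsilon_n$ that depends on the process and the design. We then show that no estimator improves on $\varepsilon_n$ by more than a constant over the processes with smaller terminal increments. The upper bound requires the ordinary at-risk probability to be bounded below on the failure times of interest. It puts no condition on the probability of a complete history, which may be zero.

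Separate weighting of increments is an established idea. See Lin et al. (1997) and Bang and Tsiatis (2000) for forward costs, Liebl and Rameseder (2019) for functional data, and Rhee and Glynn (2015) for randomized simulation, where the finite variance condition resembles our root-$n$ condition. The difficulty caused by small risk sets under truncation goes back to Woodroofe (1985). Slow rates under small sampling probabilities were studied by Khan and Tamer (2010) and Ma and Wang (2020).

The closest optimality results we know concern off-policy evaluation. Ma, Zhu, Jiao and Wainwright (2022) found the finite sample minimax risk for every known design with bounded responses, and Mou, Ding, Wainwright and Bartlett (2023) treated convex classes of regression functions. As in the former paper, our proof separates well sampled and poorly sampled regions. In those problems a scalar response is either observed or missing. Here a path with arbitrarily dependent increments is observed in part, the design is unknown, and survivors reveal pieces of paths whose time origin is missing. To our knowledge, no minimax theory was available for this problem.

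Section 2 describes complete and partial histories. Section 3 gives the estimator and the matching bounds. Two extensions appear in Section 4, examples in Section 5 and remarks in Section 6. Proofs are in the Appendix.

## 2. Complete and partial backward processes

Let $T$ be the time from an initial event to failure, with continuous survival function $S(t)=P(T\ge t)$ and cumulative hazard $\Lambda$. Let $Y$ be a nondecreasing process, regarded as a random measure on $[0,T]$, so that $Y[s,t]$ is the cost incurred during $[s,t]$. The backward process is $V(u)=Y[T-u,T]$. The dependence between $T$ and $Y$ is unrestricted, and $P$ denotes their joint law.

Fix $0<\tau_0\le t_1<t_2<\infty$ and let $\mathcal T=[t_1,t_2)$. Write $E_*$ for the population expectation given $T\in\mathcal T$. The estimand is
$$\mu(u)=E_*V(u),\qquad 0\le u\le\tau_0 .$$
We put $M=V(\tau_0)$ and assume $\mu(\tau_0)<\infty$. The supremum norm on $[0,\tau_0]$ is $\|\cdot\|$.

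If a subject recruited at time $W$ is seen to fail, then $V(u)$ is observed for $u\le T-W$. We call the terminal history *complete* if $W\le T-\tau_0$, and *partial* otherwise. The missing costs are always the earliest ones in the window $[T-\tau_0,T]$.

It is therefore useful to order the costs chronologically. For $0<x\le M$, let
$$\sigma(x)=\inf\{s\ge T-\tau_0:\ Y[T-\tau_0,s]\ge x\}$$
be the time at which the $x$th dollar in the window is spent. On the window, $Y$ is the image under $\sigma$ of Lebesgue measure on $(0,M]$.

## 3. Proposed estimation and its optimality

### 3.1. Data structure

The *design* is the law $Q$ of the truncation and censoring times $(W,C)$, where $0\le W\le C$. The pair $(W,C)$ is independent of $(T,Y)$, and $\beta=P(T\ge W)>0$. We sample $n$ independent subjects conditionally on $T\ge W$. For each we observe $W$, $X=\min(T,C)$, $\Delta=I(T\le C)$ and the restriction of $Y$ to $[W,X]$. Expectation over the sample is written $\mathbb E$.

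For $s\le t$, define
$$G(s,t)=P(W\le s,\,X\ge t\mid T\ge W)=S(t)\,Q(W\le s,\,C\ge t)/\beta .$$
Let $\bar S(t)=S(t)/S(t_1)$ and $p=1-\bar S(t_2)$. The upper bounds use the following condition.

**Condition A.** For some $g>0$, $G(t,t)\ge g$ on $\mathcal T$ and $g\le p\le 1-g$.

This condition involves only the ordinary survival data. It allows $G(s,t)$ to vanish for $s<t$.

### 3.2. Identifiability and a critical rate

Let $\kappa(x)=G(\sigma(x),T)$, which is nondecreasing in $x$. With $x/0=\infty$, define
$$\Phi(z)=E_*\int_0^M\min\Big\{1,\frac{x}{z\kappa(x)}\Big\}\,dx,\qquad J=E_*\int_0^M\frac{x}{\kappa(x)}\,dx .$$
If $\mu(\tau_0)>0$, then $\Phi$ is positive, continuous and nonincreasing, so the equation
$$\varepsilon_n=\Phi(n\varepsilon_n)\tag{3.1}$$
has a unique positive solution. If $\mu(\tau_0)=0$, set $\varepsilon_n=0$.

Since $\kappa\le1$, Jensen's inequality gives
$$\Phi(z)\ge\int_0^{\mu(\tau_0)}\min(1,x/z)\,dx\ge\tfrac12\mu(\tau_0)\min\{1,\mu(\tau_0)/z\}.$$
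Hence
$$\varepsilon_n\ge\mu(\tau_0)/(2\sqrt n).\tag{3.2}$$
When $\mu(\tau_0)>0$ we therefore have $n\varepsilon_n\to\infty$. Dominated and monotone convergence yield
$$\varepsilon_n\to E_*\int_0^M I\{\kappa(x)=0\}\,dx,\qquad n\varepsilon_n^2\to J\in[0,\infty].\tag{3.3}$$
The first limit is the mean cost that can never be observed together with the subsequent death.

For complete histories, define $\Phi^c$ and $\varepsilon_n^c$ in the same way, with $G(T-\tau_0,T)$ in place of $\kappa(x)$. Then $\varepsilon_n\le\varepsilon_n^c$.

### 3.3. Proposed estimator

Let
$$R(s,t)=n^{-1}\sum_{j=1}^n I(W_j\le s,\ X_j\ge t).$$
Let $\hat S(t)$ be the product of $1-1/\{nR(X_i,X_i)\}$ over observed deaths in $[t_1,t)$. This is the product-limit estimator of $\bar S(t)$. With $\hat p=1-\hat S(t_2)$, define
$$\hat\mu(u)=\frac1{n\hat p}\sum_{i=1}^n\Delta_iI(X_i\in\mathcal T)\,\hat S(X_i)\int_{[X_i-u,X_i]}\frac{I(s\ge W_i)}{R(s,X_i)}\,Y_i(ds),\tag{3.4}$$
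and put $\hat\mu=0$ if $\hat p=0$.

A cost at time $s$ followed by death at time $t$ is thus compared with the subjects who were under observation throughout $[s,t]$. When all $W_i=0$, (3.4) is the estimator of Chan and Wang (2010).

**Theorem 3.1.** *Assume Condition A and $\mu(\tau_0)<\infty$.*

*(a) There is a constant $K_g$, depending only on $g$, such that for every $n$,*
$$\mathbb E\|\hat\mu-\mu\|\le K_g\,\varepsilon_n .$$

*(b) If $J<\infty$, then $\sqrt n(\hat\mu-\mu)=n^{-1/2}\sum_i\xi_i+o_p(1)$ uniformly on $[0,\tau_0]$, with $\xi_i$ given in (A.7). This process converges weakly in $\ell^\infty[0,\tau_0]$ to a centered Gaussian process with covariance $\mathbb E\,\xi_1(u)\xi_1(v)$.*

### 3.4. Lower bounds

Call a law $P'$ of $(T,Y')$ a *thinning* of $P$ if the two laws can be coupled, with the same $T$, so that $Y'\le Y$ as measures on $[T-\tau_0,T]$ whenever $T\in\mathcal T$. Some terminal costs are waived, and all other costs are unrestricted. Let $\mathcal P(P)$ be the set of thinnings of $P$.

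For a thinning, $M'\le M$ and $\sigma'(x)\ge\sigma(x)$ for $x\le M'$. Thus $\Phi'\le\Phi$, and the bound $K_g\varepsilon_n$ computed at $P$ holds throughout $\mathcal P(P)$.

**Theorem 3.2.** *Assume $0<p<1$ and $0<\mu(\tau_0)<\infty$ under $P$. Let $\tilde\mu_n$ be any estimators based on the data of Section 3.1. They may depend on $P$ and $Q$.*

*(a) For every $n$ there is $P'\in\mathcal P(P)$ under which*
$$|\tilde\mu_n-\mu_{P'}(\tau_0)|\ge(1-p)\,\varepsilon_n/256$$
*with probability at least $1/3$.*

*(b) If $r_n>0$ and $r_n/\varepsilon_n\to0$, there is a single $P'\in\mathcal P(P)$, not depending on $n$, under which $\{\tilde\mu_n-\mu_{P'}(\tau_0)\}/r_n$ is not bounded in probability.*

*(c) If the estimators use only the survival data and the complete terminal histories of deaths in $\mathcal T$, then (a) and (b) hold with $\varepsilon_n^c$ in place of $\varepsilon_n$.*

Under Condition A, the two theorems give, for every $n$,
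$$\frac{g}{768}\,\varepsilon_n\ \le\ \inf_{\tilde\mu}\sup_{P'\in\mathcal P(P)}\mathbb E_{P'}\|\tilde\mu-\mu_{P'}\|\ \le\ K_g\,\varepsilon_n .\tag{3.5}$$
By (3.3) and Theorem 3.2(b), an estimator that is root-$n$ consistent at every law in $\mathcal P(P)$ exists **if and only if $J<\infty$**.

Any model defined by upper bounds on moments or tails of terminal increments contains all thinnings of its members. If Condition A holds with a common $g$, the minimax risk of such a model is therefore of order $\sup_P\varepsilon_n$. The estimator (3.4) attains it without knowing the model.

The bound in (c) is also attained under Condition A. To estimate $\mu(\tau_0)$ from complete histories, move the whole cost $M$ to time $T-\tau_0$ and apply Theorem 3.1. Thus $\varepsilon_n^c/\varepsilon_n$ is, up to constants, the price of requiring complete histories.

## 4. Extensions of estimation

### 4.1. Distribution estimation

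Fix $m>0$. On $\{M\ge m\}$ let $u_m=\inf\{u:V(u)\ge m\}$ and let $Y_m$ be a unit mass at $T-u_m$. Otherwise let $Y_m=0$. The backward process of $Y_m$ is $I\{V(u)\ge m\}$. For an observed death, the restriction of $Y_m$ to $[W,T]$ can be computed from the data.

Under Condition A, Theorem 3.1 therefore applies to $P\{V(u)\ge m\mid T\in\mathcal T\}$ as a function of $u$. The estimator is root-$n$ consistent if
$$E_*\{I(M\ge m)/G(T-u_m,T)\}<\infty .$$

### 4.2. Processes of bounded variation

The estimator (3.4) is linear in $Y$. For a signed measure $Y$, both Jordan components are thinnings of the total variation measure $|Y|$. Theorem 3.1 thus remains valid when the moment condition, $\varepsilon_n$ and $J$ refer to $|Y|$. Only upper bounds are claimed in this section.

## 5. Examples

Throughout this section, $T$ has a density bounded above and away from zero on $\mathcal T$, and $S(t_2)>0$. The follow-up length $C-W$ is independent of $W$. The symbol $\asymp$ means that the ratio of the two sides is bounded above and away from zero.

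### 5.1. A prevalent cohort without incident cases

**Design I.** Let $t_1=\tau_0$, as in the main estimand of Chan and Wang (2010). Let $W$ have a density $\asymp w^{\gamma-1}$ on $(0,t_2)$, where $\gamma>0$, and let $Q(C-W>\tau_0)>0$.

Choose $c>0$ with $Q(C-W\ge\tau_0+c)>0$. With this much follow-up, entry in $[(s-c)_+,s]$ implies $C\ge s+\tau_0$. Hence
$$G(s,t)\asymp s^\gamma,\qquad t\in\mathcal T,\quad t-\tau_0\le s\le t,$$
and Condition A holds. The case $\gamma=1$ corresponds to a steady flow of disease onsets before recruitment.

**Theorem 5.1.** *Consider Design I with $\gamma=1$, and let $\hat\mu^c$ be the artificially truncated estimator of Chan and Wang (2010).*

*(a) Fix $u\in(0,\tau_0]$. Suppose that, for $t\in\mathcal T$, $\operatorname{Var}\{V(u)\mid T=t\}$ is bounded away from zero and $E\{V(u)^3\mid T=t\}$ is bounded. Then $\sqrt n\,|\hat\mu^c(u)-\mu(u)|\to\infty$ in probability.*

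*(b) Let $U(\delta)=Y[T-\tau_0,T-\tau_0+\delta]$. Suppose that $E\{U(\delta)^2\mid T=t\}\le K\delta^\alpha$ for some $K,\alpha>0$, all $\delta\in[0,\tau_0]$ and all $t\in\mathcal T$. Then $J<\infty$, so $\sqrt n(\hat\mu-\mu)$ has a Gaussian limit.*

Both sets of conditions hold in the prevalent half of Chan and Wang's simulation model. There $W$ is uniform on $(0,20)$ and $\mathcal T=[1,20)$, and costs form a mixed compound Poisson process with bounded conditional moments, so that $\alpha=1$. Their reported simulations include incident cases and are unaffected. If the prevalent cases are used alone, however, artificial truncation loses the root-$n$ rate at every $u>0$, and (3.4) restores it.

### 5.2. Short follow-up and exact rates

**Design II.** Let $W$ have a density $\asymp1$ on $(0,t_2)$. Let $C-W\le\tau_0$, with $E(C-W-\tau_0+\delta)_+\asymp\delta^\gamma$ for $0<\delta\le\tau_0$. Follow-up of exactly $\tau_0$ gives $\gamma=1$, and uniform follow-up on $(0,\tau_0)$ gives $\gamma=2$.

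Integrating over $W$ gives $G(s,t)\asymp(s-t+\tau_0)^\gamma$. Condition A holds, but almost surely no terminal history is complete.

We consider two kinds of terminal cost, for a fixed $c\in(0,1)$.

- **Hospitalizations.** Given $T$, bills arrive by a Poisson process with intensity in $[c,1/c]$, and their amounts lie in $[c,1/c]$.
- **Steady accrual.** $Y$ has a density with values in $[c,1/c]$.

A bill of size $b$ preceded by a total $y$ contributes $\int_y^{y+b}\min\{1,x/(zG)\}\,dx$ to $\Phi$. This lies between a constant multiple of $\min\{1,1/(zG)\}$ and $b(1+y+b)\min\{1,1/(zG)\}$. Under steady accrual, $x\asymp\sigma(x)-T+\tau_0$. Therefore
$$\Phi(z)\asymp\int_{\mathcal T}\int_0^{\tau_0}\min\Big\{1,\frac{\delta^k}{zG(t-\tau_0+\delta,t)}\Big\}\,d\delta\,dt,$$
with $k=0$ for hospitalizations and $k=1$ for steady accrual. In both cases,
$$\Phi^c(z)\asymp\int_{\mathcal T}\min\{1,1/(zG(t-\tau_0,t))\}\,dt .$$

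In Design I, integration along lines of constant $s=t-\tau_0+\delta$ gives $\Phi(z)\asymp\int_0^1s\min\{1,s^{k-\gamma}/z\}\,ds$, where we substitute $y=s^2$. Except for $\Phi^c$ in Design II, which is constant, each case now has the form $\int_0^1\min\{1,y^{-a}/z\}\,dy$. For this form, (3.1) has a solution of order
$$\rho_n(a)=\begin{cases}n^{-1/2},&a<1,\\ (\log n/n)^{1/2},&a=1,\\ n^{-1/(1+a)},&a>1.\end{cases}$$

**Table 1.** *Minimax absolute error for $\mu(\tau_0)$ over the thinnings of the stated process*

| | Complete histories, either process | All data, hospitalizations | All data, steady accrual |
|---|---|---|---|
| Design I | $\rho_n(\gamma)$ | $\rho_n(\gamma/2)$ | $\rho_n((\gamma-1)/2)$ |
| Design II | $1$ | $\rho_n(\gamma)$ | $\rho_n(\gamma-1)$ |

For example, with steady accrual and $\gamma=2$ in Design I, partial histories improve the rate from $n^{-1/3}$ to $n^{-1/2}$. With steady accrual and exactly one year of follow-up in Design II, the mean cost of the last year of life is estimated at rate $n^{-1/2}$, although that cost is observed for nobody.

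## 6. Concluding remarks

The two kinds of discarded record play different roles. Partial histories of observed deaths can change the rate of convergence. Histories of censored subjects can improve the minimax risk (3.5) by at most a constant, since (3.4) does not use them. The reason appears in the proof of Theorem 3.2: a patient who recovers may incur the same costs as one who dies. A model that restricts survivors' costs could permit better rates.

Our optimality statements concern absolute error and hold up to constants. We do not claim that (3.4) is semiparametrically efficient, or that it has smaller variance than the complete-history estimator when both are root-$n$ consistent. Condition A also excludes the extreme right tail of the failure distribution, where estimation of $S$ may itself be slow. These questions, and confidence bands when $J=\infty$, are not treated here.

## Appendix: Proofs

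### A.1. A maximal inequality

Let $O_1,O_2,\dots$ be independent and identically distributed. For a function $f$ of two arguments, let
$$f^\circ(O_i,O_j)=f(O_i,O_j)-\mathbb E(f\mid O_i)-\mathbb E(f\mid O_j)+\mathbb Ef .$$

**Lemma A.1.** *Let $f_u\ge0$ be nondecreasing and right continuous in $u\in[0,\tau_0]$, with $\mathbb Ef_{\tau_0}^2<\infty$. For functions of one and two arguments, respectively,*
$$\mathbb E\sup_u\Big|\sum_i\{f_u(O_i)-\mathbb Ef_u\}\Big|\le K(n\,\mathbb Ef_{\tau_0}^2)^{1/2},\qquad \mathbb E\sup_u\Big|\sum_{i\ne j}f_u^\circ(O_i,O_j)\Big|\le Kn(\mathbb Ef_{\tau_0}^2)^{1/2},$$
*where $K$ is universal. In the first case the class is Donsker.*

*Proof.* For $u<v$, $(f_v-f_u)^2\le f_v^2-f_u^2$. Under any probability measure, group the indices by the value of $\int f_u^2$. This covers the class by at most $1+\eta^{-2}$ balls of $L^2$ radius $\eta\|f_{\tau_0}\|_2$.

The stated conclusions hold for pointwise measurable classes with such uniform covering numbers. See van der Vaart and Wellner (1996, Theorems 2.5.2 and 2.14.1) for one argument, and Nolan and Pollard (1987) or Chen and Kato (2020, Section 5) for two. Symmetrizing a kernel preserves monotonicity. ∎

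### A.2. Proof of Theorem 3.1

The case $\mu(\tau_0)=0$ is trivial. Write $\varepsilon=\varepsilon_n$, and let $O_i$ include the unobserved part of subject $i$'s path.

**Step 1: second moments.** Put $e(x,u)=I\{\sigma(x)\ge T-u\}$ and
$$\nu_i(dx)=\Delta_iI(X_i\in\mathcal T)\,\bar S(X_i)\,I\{W_i\le\sigma_i(x)\}\,dx,\qquad 0<x\le M_i .$$
For any $f\ge0$ depending on $(x,T,Y)$, integration over $(W,C)$ gives
$$\mathbb E\int f\,d\nu_i=p\,E_*\int_0^Mf\kappa\,dx.\tag{A.1}$$
Let $R_i(x)=R(\sigma_i(x),X_i)$ and $R_{ij}(x)=I\{W_j\le\sigma_i(x),X_j\ge X_i\}$. Define
$$A(u)=p\mu(u),\qquad \tilde A(u)=\frac1n\sum_i\int\frac{e_i(x,u)}{R_i(x)}\,\nu_i(dx).$$
Thus $\tilde A$ is $\hat A=\hat p\hat\mu$ with $\bar S$ in place of $\hat S$.

For a set $B\subset\{x\in(0,M]:\kappa(x)>0\}$ determined by $(T,Y)$, and for $i\ne j$, let
$$Z_i^B(u)=\int_{B_i}\frac{e_i}{\kappa_i}\,d\nu_i,\qquad H_{ij}^B(u)=\int_{B_i}\frac{e_iR_{ij}}{\kappa_i^2}\,d\nu_i .$$
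Then $\mathbb E(H_{ij}^B\mid O_i)=Z_i^B$, and
$$L_j^B(u):=\mathbb E\{H_{ij}^B(u)\mid O_j\}=p\,E_*\int_B e(x,u)\,\frac{I\{W_j\le\sigma(x),X_j\ge T\}}{\kappa(x)}\,dx,$$
with $O_j$ held fixed in $E_*$. All three processes are nonnegative, nondecreasing and right continuous in $u$. Their common mean is $a(u)=pE_*\int_Be\,dx$.

Write each square at $u=\tau_0$ as twice an integral over $y<x$. The indicators at $y$ imply those at $x$. Using (A.1), $\bar S\le1$, and Jensen's inequality for $L^B$, we obtain
$$\mathbb EZ^B(\tau_0)^2,\ \ \mathbb EL^B(\tau_0)^2\ \le\ 2E_*\iint_{B^2,\,y<x}\frac{\kappa(y)}{\kappa(x)\kappa(y)}\,dy\,dx\ \le\ 2E_*\int_B\frac x\kappa\,dx.\tag{A.2}$$
For $H^B$, subjects $i$ and $j$ each contribute a factor $\kappa(y)$, so
$$\mathbb EH^B(\tau_0)^2\le2E_*\int_B\frac{x}{\kappa^2}\,dx.\tag{A.3}$$

**Step 2: the random risk sets.** Given $O_i$, at every $x$ counted by $\nu_i$ we have $nR_i=1+\mathrm{Bin}(n-1,\kappa_i)$. Hence
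$$\mathbb E(\kappa_i/R_i\mid O_i)=1-(1-\kappa_i)^n\le1.\tag{A.4}$$
By (A.1), the set $\{\kappa_i=0\}$ has $\nu_i$-measure zero almost surely. It follows that the contributions of $B^c=(0,M]\setminus B$ to $\tilde A$ and to $A$ each have expected supremum at most $E_*|B^c|$, where $|\cdot|$ is length.

On $B_i$, define $r_i$ by
$$\frac{\kappa_i}{R_i}=1-\frac1{n\kappa_i}\sum_{j\ne i}(R_{ij}-\kappa_i)+r_i .$$
The inequality $1/y\ge2-y$ at $y=R_i/\kappa_i$ gives $r_i\ge-1/(n\kappa_i)$. By (A.4), $\mathbb E(r_i\mid O_i)\le0$. Thus $\mathbb E(|r_i|\mid O_i)\le2/(n\kappa_i)$.

In $\tilde A$, the middle term contributes
$$-n^{-2}\sum_{i\ne j}(H_{ij}^B-Z_i^B)=-n^{-2}\sum_{i\ne j}\{(H_{ij}^B)^\circ+L_j^B-a\}.$$
Lemma A.1 and (A.3) now give
$$\tilde A-A=\frac1n\sum_i(Z_i^B-a)-\frac{n-1}{n^2}\sum_j(L_j^B-a)+\mathrm{Rem},\tag{A.5}$$
$$\mathbb E\|\mathrm{Rem}\|\le2E_*|B^c|+2E_*\int_B\frac{dx}{n\kappa}+\frac Kn\Big(E_*\int_B\frac{x}{\kappa^2}\,dx\Big)^{1/2}.\tag{A.6}$$

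Choose $B=\{x:x\le n\varepsilon\kappa(x),\ n\kappa(x)\ge1\}$, and let
$$b_n=E_*\int_0^M\min\{1,1/(n\kappa)\}\,dx .$$
Splitting this integral at $x=\varepsilon$ shows that $b_n\le\varepsilon+\Phi(n\varepsilon)=2\varepsilon$. By (3.1),
$$E_*|B^c|\le\varepsilon+b_n,\qquad E_*\int_B\frac{dx}{n\kappa}\le b_n,\qquad E_*\int_B\frac x\kappa\,dx\le n\varepsilon^2,\qquad E_*\int_B\frac x{\kappa^2}\,dx\le n^2\varepsilon^2 .$$
Combining (A.2), (A.5), (A.6) and Lemma A.1, we get $\mathbb E\|\tilde A-A\|\le K\varepsilon$ with a universal $K$.

**Step 3: the survival curve.** Let $d_n=\sup_{[t_1,t_2]}|\hat S-\bar S|\le1$, and let
$$S^*(t)=\exp\Big\{-\int_{t_1}^tI\{R(s,s)>0\}\,\Lambda(ds)\Big\}\ge g .$$
By Duhamel's equation (Andersen et al., 1993, Section IV.3), $\hat S(t+)/S^*(t)-1$ is a martingale with predictable variation at most
$$g^{-2}\int_{t_1}^t\frac{I\{R(s,s)>0\}}{nR(s,s)}\,\Lambda(ds).$$
The integrand has mean at most $2/(ng)$, and $\Lambda(\mathcal T)\le\log(1/g)$. Also $\mathbb E\sup|S^*-\bar S|\le(1-g)^n\Lambda(\mathcal T)$. Doob's inequality gives $\mathbb Ed_n\le K_g/\sqrt n$.

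Since $d_n\le1$,
$$\|\hat A-\tilde A\|\le g^{-1}d_n\tilde A(\tau_0)\le g^{-1}\{\|\tilde A-A\|+d_n\mu(\tau_0)\}.$$
By (3.2), $\mathbb E\|\hat A-A\|\le K_g\varepsilon$.

**Step 4: the denominator.** The number $N$ of observed deaths in $\mathcal T$ is binomial with success probability $\pi=\int_{\mathcal T}G(t,t)\Lambda(dt)\ge g^2$. At the $k$th such death at most $n-k+1$ subjects are at risk, so $\hat p\ge N/n$.

Let $F=\{N<n\pi/2\}$. Outside $F$,
$$\|\hat\mu-\mu\|\le2g^{-2}\{\|\hat A-A\|+d_n\mu(\tau_0)\}.$$
Chernoff's bound gives $F$ probability at most $e^{-ng^2/8}$. The same bound holds given $O_i$ when subject $i$ is an observed death in $\mathcal T$.

We always have $\hat\mu(\tau_0)\le n\sum_i\Delta_iI(X_i\in\mathcal T)M_i$, and each summand has mean at most $\mu(\tau_0)/g$. Thus
$$\mathbb E\{\|\hat\mu-\mu\|I(F)\}\le(1+n^2/g)\,\mu(\tau_0)\,e^{-ng^2/8}\le K_g\varepsilon$$
by (3.2). This proves (a).

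**Step 5: weak convergence.** Let $J<\infty$. Then $\kappa>0$ almost everywhere, and $n\varepsilon\asymp\sqrt n$ by (3.3). For each $\eta>0$, dominated convergence gives
$$\sqrt n\,b_n\le\eta+E_*\int_0^M\frac x\kappa\,\frac{I(\sqrt n\,x>\eta)}{\sqrt n\,x}\,dx\longrightarrow\eta .$$
Hence $b_n=o(n^{-1/2})$. Similarly,
$$E_*|\{x:x/\kappa>n\varepsilon\}|\le\frac1{n\varepsilon}E_*\int_0^M\frac x\kappa\,I(x/\kappa>n\varepsilon)\,dx=o(n^{-1/2}),$$
and $E_*\int_B(x/\kappa)(n\kappa)^{-1}dx\to0$. So the bound (A.6) is $o(n^{-1/2})$.

Let $Z_i,L_i$ correspond to the whole set $\{\kappa>0\}$. Since $E_*\int_{B^c}(x/\kappa)\,dx\to0$, Lemma A.1 and (A.2) allow us to replace the centered $Z_i^B,L_i^B$ by the centered $Z_i,L_i$. Therefore, uniformly in $u$,
$$\tilde A-A=n^{-1}\sum_i(Z_i-L_i)+o_p(n^{-1/2}).$$

Under Condition A, the standard product-limit expansion (Andersen et al., 1993, Section IV.3) is
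$$\sqrt n(\hat S/\bar S-1)=-n^{-1/2}\sum_i\zeta_i+o_p(1)$$
uniformly on $[t_1,t_2]$, with a continuous Gaussian limit. Here
$$\zeta_i(t)=\frac{\Delta_iI(t_1\le X_i<t)}{G(X_i,X_i)}-\int_{t_1}^t\frac{I(W_i\le s\le X_i)}{G(s,s)}\,\Lambda(ds).$$

Let $\tilde A(t,u)$ and $A(t,u)$ be the versions of $\tilde A(u)$ and $A(u)$ for the thinning $Y\,I(T<t)$. Then
$$\hat A(u)-\tilde A(u)=\int_{\mathcal T}\{\hat S(t)/\bar S(t)-1\}\,\tilde A(dt,u).$$
For each fixed $t$, Step 2 gives $\|\tilde A(t,\cdot)-A(t,\cdot)\|=o_p(1)$. The total masses are $O_p(1)$, and $\sqrt n(\hat S/\bar S-1)$ is asymptotically equicontinuous. Approximating it by step functions, we may replace $\tilde A(dt,u)$ by $A(dt,u)$ with uniform error $o_p(n^{-1/2})$.

Finally, $\hat p-p=(1-p)n^{-1}\sum_i\zeta_i(t_2)+o_p(n^{-1/2})$. The expansion in (b) follows, with
$$\xi_i(u)=\frac1p\Big\{Z_i(u)-L_i(u)-\int_{\mathcal T}\zeta_i(t)A(dt,u)-(1-p)\mu(u)\zeta_i(t_2)\Big\}.\tag{A.7}$$
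Since $\zeta_i$ is bounded, $\xi_i$ is a difference of two processes of the kind in Lemma A.1. It has mean zero, and weak convergence follows. ∎

### A.3. Proof of Theorem 3.2

**Step 1: a family of thinnings.** With probability $1-S(t_1)$, draw $T$ from its law given $T<t_1$ and let $Y'=0$. Otherwise draw the following independently:

- a template $(T^0,Y^0)$ from $P$ given $T\in\mathcal T$;
- a time $T^1$ from the law of $T$ given $T\ge t_2$;
- a Bernoulli$(p)$ variable $D$;
- fair signs $\omega_0,\omega_1,\dots$.

Let $M,\sigma,\kappa$ refer to the template. Put $m_j=2^{-j-1}M$, $\sigma_j=\sigma(2m_j)$ and $\kappa_j=\kappa(2m_j)$. Let $Y'$ be the image under $\sigma$ of Lebesgue measure on
$$\bigcup_{j:\,\omega_j=1}(m_j,2m_j].$$
If $M=0$, take $Y'=0$ and read all sums over $j$ below as empty. Set $T=T^0$ if $D=1$, and $T=T^1$ if $D=0$. The subject thus has an episode of costs ending at $T^0$, and then either dies or recovers.

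Let $\mathcal H$ consist of the sequences $h=(h_j)$ of measurable functions of the template such that
$$|h|_1:=\operatorname{ess\,sup}\sum_j|h_j|\le1 .$$
Define $P_h$ by multiplying the law above, on $\{T\ge t_1\}$, by the density
$$1+(D-p)\sum_jh_j\omega_j .$$
Averaging over the signs shows that the joint law of the template, $D$ and $T$ does not depend on $h$. Hence $P_h\in\mathcal P(P)$, the value of $\beta$ is unchanged, and
$$\mu_{P_h}(\tau_0)=\tfrac12E_*M+\tfrac12(1-p)\,E_*\sum_jm_jh_j .\tag{A.8}$$

**Step 2: information in one observation.** Enlarge each observation by revealing $(W,C)$, whether $T\ge t_1$, and the template when there is one. Reveal further variables according to the following four cases. The likelihood ratio $\ell_h$ against $h=0$ is the conditional mean of the density given what is revealed.

1. If $T<t_1$, reveal everything. Then $\ell_h=1$.
2. If $T\ge t_1$ and $C<T^0$, reveal all the signs. The subject is sampled and censored whatever the value of $D$. Averaging over $D$ gives $\ell_h=1$.
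3. If $T\ge t_1$ and $W>T^0$, reveal $D$ and $T$. No cost is observed. Averaging over the signs gives $\ell_h=1$.
4. If $T\ge t_1$ and $W\le T^0\le C$, reveal $D$, $T$ and the signs with $\sigma_j\ge W$. All other blocks are spent before $W$. Then $\ell_h=1+(D-p)\sum_jI(\sigma_j\ge W)h_j\omega_j$.

In each case the revealed variables determine the actual observation. In case 4, sampling is automatic. Given the template, the event that case 4 occurs and sign $j$ is revealed has sampling weight
$$S(t_1)\,Q(W\le\sigma_j,\,C\ge T^0)/\beta=\kappa_j/\bar S(T^0)\le\kappa_j/(1-p).$$
The signs are orthogonal and $\operatorname{Var}D=p(1-p)$, so
$$\mathbb E_0(\ell_h-1)^2\le E_*\sum_jh_j^2\kappa_j .\tag{A.9}$$

**Step 3: choice of the perturbation.** Write $\varepsilon=\varepsilon_n$ and $q_j=\min\{1,m_j/(n\varepsilon\kappa_j)\}$. For $x\in(m_j,2m_j]$ we have $\kappa_{j+1}\le\kappa(x)\le\kappa_j$. Hence
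$$q_j\le\min\{1,x/(n\varepsilon\kappa(x))\}\le4q_{j+1}.$$
Integrating, and using $m_j=2m_{j+1}$ and (3.1), gives
$$\varepsilon/8\le E_*\sum_jm_jq_j\le\varepsilon .\tag{A.10}$$

The $q_j$ need not be summable, so we retain a subsequence. Let $j_0=0$, and let $j_{k+1}$ be the first $j>j_k$ with $q_j\ge2q_{j_k}$, if one exists. Since $0<q_j\le1$, this sequence is finite and $\sum_kq_{j_k}\le2$. The indices from $j_k$ up to, but excluding, the next selected index (or all remaining indices, if there is none) contribute at most $4m_{j_k}q_{j_k}$ to $\sum_jm_jq_j$.

Let $h_j^{(n)}=q_j/2$ at the selected indices and $h_j^{(n)}=0$ elsewhere. Then $h^{(n)}\in\mathcal H$. By (A.8)–(A.10) and $q_j\kappa_j\le m_j/(n\varepsilon)$,
$$\mu_{P_{h^{(n)}}}(\tau_0)-\mu_{P_0}(\tau_0)\ge\frac{(1-p)\varepsilon}{128},\qquad \mathbb E_0(\ell_{h^{(n)}}-1)^2\le\frac1{4n}.\tag{A.11}$$

We apply Le Cam's two-point argument. The total variation distance between the two laws of the sample is at most $\frac12(e^{1/4}-1)^{1/2}<1/3$. Under one of them, any estimator therefore errs by at least half the separation in (A.11) with probability at least $1/3$. This proves (a).

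**Step 4: a fixed law.** Suppose (b) fails. For $k=1,2,\dots$, let $\mathcal H_k$ be the set of $h\in\mathcal H$ such that, for every $n$, the event $|\tilde\mu_n-\mu_{P_h}(\tau_0)|>kr_n$ has probability at most $1/4$ under $P_h$. These sets cover $\mathcal H$. They are closed in $|\cdot|_1$, because both the estimand and the law of the sample, in total variation, are continuous in $h$.

The space $\mathcal H$ is complete. By Baire's theorem, some $\mathcal H_k$ contains a closed ball of radius $\lambda\in(0,1)$ about a point $h^0$ with $|h^0|_1\le1-\lambda$.

Compare $h^0$ with $h^0+\lambda h^{(n)}$. The ratio $\ell_h$ is affine in $h$, and $\ell_{h^0}\ge\lambda$. By (A.11), their chi-square divergence per subject is at most $\lambda/(4n)$. Their estimands differ by at least $\lambda(1-p)\varepsilon_n/128$, which exceeds $2kr_n$ for large $n$. The two-point argument gives an error probability of at least $1/3$ at one of these two members of $\mathcal H_k$. This contradiction proves (b).

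**Step 5: complete histories.** For the data in (c), costs are seen only if $D=1$, $W\le T^0-\tau_0$ and $C\ge T^0$. In case 4 of Step 2, it then suffices to reveal all the signs when $W\le T^0-\tau_0$, and none otherwise. Inequality (A.9) holds with every $\kappa_j$ replaced by $G(T^0-\tau_0,T^0)$. Steps 3 and 4 apply with this replacement and with $\varepsilon_n^c$. ∎

### A.4. Proof of Theorem 5.1

(a) Let $R^c(t)=R(t-\tau_0,t)$. Let $\hat S^c$ be the product-limit estimator formed from these risk sets and the deaths with complete histories. Then $\hat\mu^c(u)=\sum_iw_iV_i(u)$, summed over such deaths in $\mathcal T$, where
$$w_i=\frac{\hat S^c(X_i)}{\{1-\hat S^c(t_2)\}\,nR^c(X_i)} .$$
Given the survival data, the weights are fixed, and the $V_i(u)$ are independent with their conditional laws given $T=X_i$.

Fix $0<a<b<t_2-\tau_0$. The quantity $1-\hat S^c(\tau_0+b)$ is at most the sum of $1/\{nR^c(X_i)\}$ over complete deaths before $\tau_0+b$. As in (A.4), this sum has mean at most $\Lambda[\tau_0,\tau_0+b]$. So $\hat S^c(\tau_0+b)\ge1/2$, except with probability at most $2\Lambda[\tau_0,\tau_0+b]$.

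On this event, consider the complete deaths with $a\le X_i-\tau_0<b$. Recall that $G(r,\tau_0+r)\asymp r$. By the uniform law of large numbers, outside a further event of probability $o(1)$:

- their number is of order $n$;
- the ratio of their largest to their smallest weight is bounded, for fixed $a$ and $b$;
- $n\sum w_i^2\ge c\int_a^br^{-2}\,r\,dr=c\log(b/a)$, with $c>0$ independent of $a$ and $b$.

Condition also on all the other marks, and apply the Berry–Esseen inequality to these terms. For each $k>0$,
$$\limsup_n\Pr\{\sqrt n\,|\hat\mu^c(u)-\mu(u)|\le k\}\le2\Lambda[\tau_0,\tau_0+b]+\frac{Kk}{\sqrt{\log(b/a)}} .$$
Let $a\downarrow0$ and then $b\downarrow0$.

(b) The image of $x\,dx$ under $x\mapsto\sigma(x)-T+\tau_0$ is $\frac12\,dU^2$. With $r=t-\tau_0$, we have $G(r+\delta,t)\asymp r+\delta$. Integration by parts gives
$$J\le K\int_0^{t_2-\tau_0}\Big\{1+\int_0^{\tau_0}\frac{\delta^\alpha}{(r+\delta)^2}\,d\delta\Big\}\,dr\le K'+K\int_0^{\tau_0}\delta^{\alpha-1}\,d\delta<\infty .$$
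Theorem 3.1(b) now applies. ∎
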